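# The Order of the Bits Must Matter in Adversarial Bit Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Lewi, Kaplan and Mansour showed that reordering a sequence of $T$ bits can change the expected loss of Thompson sampling by order $\sqrt T$. We determine how far a learner that does not know $T$ can reduce this dependence on the order. Let false positives cost $q$ and false negatives cost $1-q$. For every learner with sublinear regret, reordering changes the loss by at least $(0.653\ldots-o(1))\sqrt{q(1-q)T}$ for infinitely many $T$. This constant is attained, and the constant of Thompson sampling is $0.797\ldots$

The dependence can, however, be confined to nearly balanced sequences. For $\frac12<\alpha<1$ we construct a learner whose loss is exactly independent of the order whenever the number of ones differs from $qT$ by at least $T^\alpha$. Its regret is $O(T^{1/(2\alpha)})$, which we prove optimal. We also find the best-case sequences of Thompson sampling for every $q$, a question left open in the earlier work.

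## 1 Introduction

In adversarial bit prediction, the learner is compared with the best constant prediction. This benchmark depends only on the numbers of ones and zeros, which we call the *type* of the sequence. The learner's loss usually depends on their order too, but there are two classical exceptions. The minimax algorithm of Cover [1], which must know the length $T$, has the same regret on all sequences of that length. Under the log-loss, a Bayesian mixture of coins has the same loss on all sequences of a given type, and it does not need to know $T$.

Lewi, Kaplan and Mansour [2] studied the effect of the order on Thompson sampling with a uniform prior. With equal error costs and $k\le T/2$ zeros, the worst order gives regret $\Theta(\sqrt k)$ and the best order gives regret at most $1$. They also found the worst orders when a false positive costs $q$ and a false negative costs $1-q$. They left the best orders open in that model.

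We call the difference between the largest and the smallest regret within a type the *spread*, and we ask how much of it can be avoided. Lower bounds on the regret do not answer this. As Cover's algorithm shows, a learner can have large regret and no spread, and we allow any sublinear regret.

We first complete the picture for Thompson sampling. For every $q$, the best order of $n$ ones and $m$ zeros is $1^n0^m$ or $0^m1^n$, and we give a formula that decides between them. The spread is $\sqrt{2s/\pi}+O(1)$, where $s$ is the loss of the benchmark. Its maximum over the types of length $T$ is about $0.798\sqrt{q(1-q)T}$.

Our lower bounds apply to every learner that does not know $T$ and whose error rate tends to zero on the two constant sequences. No such learner can bring the constant $0.798$ below $0.653\ldots$, and some learner attains this value. If the predictions depend only on the counts, as they do for Thompson sampling with any prior, we get a bound for each type separately. Such a learner cannot improve on $\sqrt{2s/\pi}$ by more than a factor $2+o(1)$ at any type.

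A learner that also remembers its own expected loss can do much better on unbalanced sequences. Suppose we want zero spread whenever the number of ones differs from $qT$ by at least $W(T)$. We show that this is compatible with sublinear regret if and only if $W(T)/\sqrt T\to\infty$. For $W(T)=T^\alpha$ the optimal regret is of order $T^{1/(2\alpha)}$. For $W(T)=\eta T$ the regret can be $O(\sqrt T)$. For example, with equal costs there is a learner with regret $O(\sqrt T)$ whose expected loss is identical on all orderings of any long sequence with $49\%$ zeros. On those sequences the loss of Thompson sampling varies by $\Theta(\sqrt T)$.

### 1.1 Other related work

Harvey, Liaw, Perkins and Randhawa [3] proved that the optimal regret for two experts and an unknown horizon is $\frac\rho2\sqrt T$, where $\rho\approx1.3069$. Our constant is theirs. Lemmas 8 and 12 adapt their stopping time, which goes back to Breiman [4], and their potential function to a general $q$. The passage from regret to spread (Lemmas 6, 11 and 13) is our contribution. Lemma 11 is a two-sided, horizon-free relative of Cover's description of the achievable loss functions [1].

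The smallest regret of specific algorithms has been studied before. Gofer and Mansour [5] showed that Follow the Regularized Leader with a fixed regularizer has nonnegative regret. Guzmán, Mehta and Mortazavi [6], motivated in part by equal treatment of groups, gave best-case bounds for time-varying regularizers. They also found the best-case sequences of Hedge with a decreasing learning rate and two experts. Their results give spread $O(\sqrt T)$ for that algorithm. We know of no earlier lower bound on the spread that holds for all learners.

For the log-loss, Hedayati and Bartlett [7] relate invariance under reordering to optimality without knowledge of the horizon. The recent paper [8] studies a different invariance, that of the learner's parameter. Our constructions also use two standard tools, mixtures of exponential martingales [9] and regularization by a barrier [10].

## 2 Model

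Fix $q\in(0,1)$ and let $\sigma=\sqrt{q(1-q)}$. A *learner* $A$ maps the bits seen so far to a probability $p$ of predicting one. It is not given the length of the sequence. Its expected loss is $qp$ if the next bit is zero and $(1-q)(1-p)$ if it is one. We write $L_A(\Gamma)$ for its total expected loss on $\Gamma=(\gamma_1,\dots,\gamma_T)$.

A sequence with $n$ ones and $m$ zeros has *type* $(n,m)$, *length* $T=n+m$ and *lead*
$$X=(1-q)n-qm=n-qT.$$
The best constant prediction and the learner $p\equiv\frac12$ have the losses
$$static=\min\{qm,(1-q)n\},\qquad coin=\frac{qm+(1-q)n}{2}=static+\frac{|X|}2 .$$
The regret is $Regret_A(\Gamma)=L_A(\Gamma)-static$. Let $worst_A(n,m)$ and $best_A(n,m)$ be its largest and smallest values on sequences of type $(n,m)$. The *spread* is
$$D_A(n,m)=worst_A(n,m)-best_A(n,m),\qquad D_A(T)=\max_{n+m=T}D_A(n,m).$$

Let $f_A(x)$ be the largest loss of $A$ on a constant sequence with $|X|\le x$. We call $A$ *consistent* if $f_A(x)=o(x)$. On constant sequences the loss equals the regret, so every learner with sublinear regret is consistent. We call $A$ *count-based* if $p$ depends only on the type of the history.

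Flipping all bits and replacing $q$ by $1-q$ gives a game of the same form and negates the lead. Arguments "by symmetry" refer to this operation.

The *leading bit* of a sequence is one if $X\ge0$ and zero otherwise.

**Fact 1.** Appending the leading bit leaves $static$ unchanged, and so does not decrease the regret. It increases $|X|$ by $q$ or by $1-q$.

### 2.1 Distributions

*Random bits* are independent $Ber(q)$ variables. A random bit $\gamma$ changes the lead by $\xi=\gamma-q$, which has mean $0$ and variance $\sigma^2$.

**Fact 2.** Every prediction $p$ has expected loss $\sigma^2$ on a random bit. Hence, on random bits, the difference between the losses of two learners is a martingale with increments bounded by $1$.

Let $P(i,j)=\binom{i+j}{i}q^i(1-q)^j$. Then
$$P(i+1,j+1)=(1-q)P(i+1,j)+qP(i,j+1).\tag{1}$$
The probability that exactly $i$ ones precede the $(j+1)$-st zero is $(1-q)P(i,j)$. From this and symmetry,
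$$\sum_{i\ge0}P(i,j)=\frac1{1-q},\qquad \sum_{j\ge0}P(i,j)=\frac1q.\tag{2}$$

### 2.2 Notations

Let
$$M(z)=e^{z^2/2}-z\int_0^ze^{u^2/2}\,du .$$
This function is even, decreases to $-\infty$ on $[0,\infty)$, and satisfies
$$M(z)-zM'(z)=e^{z^2/2}=-M''(z).\tag{3}$$
Its positive root is $\rho=1.3069\ldots$, and we set
$$\kappa=\frac{\rho\sigma}2=0.653\ldots\cdot\sqrt{q(1-q)}.$$
We write $y_+=\max\{y,0\}$. Asymptotic notation may depend on $q$ and on other fixed objects, such as the learner. It is always uniform over types.

## 3 Spread of Thompson sampling

After $n$ ones and $m$ zeros, Thompson sampling ($TS$) draws a value from $\beta(n+1,m+1)$ and predicts one if the value exceeds $q$. In this section $L=L_{TS}$. We use the identity established in the proof of the Swapping Lemma of [2], with the Beta function written out in factorials.

**Fact 3** ([2]). If $\Gamma$ has type $(i,j)$ and $\Gamma'$ is arbitrary, then
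$$L(\Gamma\,10\,\Gamma')-L(\Gamma\,01\,\Gamma')=\sigma^2\big(P(i+1,j)-P(i,j+1)\big).$$

### 3.1 Best-case sequences

Single swaps do not suffice to find the best order, so we move a one across a whole run of zeros.

**Theorem 4.** Let $n,m\ge1$. Every sequence of type $(n,m)$ on which $TS$ has the smallest regret is $1^n0^m$ or $0^m1^n$. Moreover,
$$L(1^n0^m)-L(0^m1^n)=q-q^{n+1}+(1-q)^{m+1}-\Pr[Bin(n+m+1,q)\le n].$$

*Proof.* By (1), the difference in Fact 3 equals $(1-q)(P(i+1,j)-P(i+1,j+1))$, which telescopes in $j$. So for $i,r\ge1$ and every $\Gamma'$,
$$\delta_r(i):=L(1^i0^r\Gamma')-L(1^{i-1}0^r1\Gamma')=(1-q)q^i\left(1-\binom{i+r}{r}(1-q)^r\right).$$
The last factor is strictly decreasing in $i$.

Consider a sequence $1^i0^r1\Gamma'$ with $i,r\ge1$. If $\delta_r(i)>0$, then $1^{i-1}0^r11\Gamma'$ has a smaller loss. Otherwise $\delta_r(i+1)<0$, and $1^{i+1}0^r\Gamma'$ has a smaller loss. By symmetry, a sequence $0^i1^r0\Gamma'$ is not optimal either. Hence an optimal sequence has only two runs.

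Finally,
$$L(1^n0^m)-L(0^m1^n)=\sum_{i=1}^n\delta_m(i)=(1-q)\sum_{i=1}^n\big(q^i-P(i,m)\big).$$
The formula follows because $(1-q)\sum_{i=0}^nP(i,m)$ is the probability that at most $n$ ones precede the $(m+1)$-st zero. ∎

In particular, this settles the comparison singled out in [2, Section 6.3]:
$$L(10^k)-L(0^k1)=\sigma^2\big(1-(k+1)(1-q)^k\big).$$
For $q=\frac13$, the sequence $10^k$ is better when $k\le3$, and $0^k1$ is better when $k\ge4$.

### 3.2 Spread bound

**Theorem 5.** For every type, $D_{TS}(n,m)=\sqrt{2\,static/\pi}+O(1)$. Consequently $D_{TS}(T)=\sigma\sqrt{2T/\pi}+O(1)$.

The proof is in Appendix A. It writes the loss, up to a function of the type, as a weighted sum of the probabilities $P$ along the sequence.

## 4 Reordering Lemma

We now turn to arbitrary learners. The natural candidate for an easy order is $1^n0^m$, but consistency only bounds the loss on its first run by $o(T)$. We need $o(\sqrt T)$. The next lemma obtains this from a much shorter first run followed by random bits, on which all learners do equally well.

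**Lemma 6 (Reordering Lemma).** For every learner $A$, every type and every $u>0$,
$$best_A(n,m)\le f_A(|X|+u+1)+\frac Tu .$$

*Proof.* By symmetry assume $X\ge0$. The benchmark is then the learner that always predicts one. On a zero, no learner loses more than this benchmark does.

Let $j=\lceil (X+u)/(1-q)\rceil$. If $j\ge n$, the regret on $1^n0^m$ is at most $L_A(1^n)\le f_A(X+u+1)$. Otherwise, generate a sequence of type $(n,m)$ in three stages.

1. Write $j$ ones.
2. Append random bits until the sequence has $n$ ones or $m$ zeros.
3. Append the missing bits, which are all equal.

We bound the loss of $A$ minus the loss of the benchmark in each stage. In stage 1 it is at most $f_A(X+u+1)$. In stage 2 it has mean zero, by Fact 2 and optional stopping. In stage 3 it is at most zero if the missing bits are zeros, and at most $(1-q)r$ if they are $r$ ones.

Let $S$ be the change of the lead in stage 2. This stage has at most $T$ steps, so $E[S^2]\le\sigma^2T$. If $r$ ones are missing, then $X=(1-q)j+S+(1-q)r$, and therefore
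$$(1-q)r\le -S-u\le\frac{S^2}{4u}.$$
Thus stage 3 contributes at most $T/u$ in expectation. Some outcome has regret no larger than the expectation. ∎

Taking $u=2\sqrt T/\varepsilon$ gives the following.

**Corollary 7.** If $A$ is consistent and $\varepsilon>0$, then $best_A(n,m)\le\varepsilon(|X|+\sqrt T)$ for all sufficiently long types.

## 5 Lower bounds on the spread

### 5.1 Nearly balanced sequences

To apply Corollary 7 we need sequences whose regret is comparable to both $|X|$ and $\sqrt T$. The stopping argument of [3] provides them. Appendix B proves it for a general $q$.

**Lemma 8.** For every learner $A$ and every $c\in(0,\rho)$, there are arbitrarily long sequences $\Gamma$ with $|X|\ge c\sigma\sqrt T$ and $Regret_A(\Gamma)\ge|X|/2$.

**Theorem 9.** Let $A$ be consistent.

1. $\limsup_{T\to\infty}D_A(T)/\sqrt T\ge\kappa$.
2. Fix $K\ge0$. For every large $T$, some type of length $T$ with $|X|\ge K\sqrt T$ has spread at least $(1-o(1))\,\sigma\sqrt{T/(2\pi)}$.
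3. If $A$ is count-based, then $D_A(n,m)\ge(1-o(1))\sqrt{static/(2\pi)}$ for every type, as $static\to\infty$.

*Proof.* **1.** Let $0<\varepsilon<\frac12$. By Corollary 7, the type of a long sequence from Lemma 8 has spread at least
$$\frac{|X|}2-\varepsilon(|X|+\sqrt T)\ge\Big(\big(\tfrac12-\varepsilon\big)c\sigma-\varepsilon\Big)\sqrt T.\tag{4}$$
Let $\varepsilon\to0$ and $c\to\rho$.

**2.** Let $j=\lceil K\sqrt T/\min\{q,1-q\}\rceil$. Draw $T-j$ random bits, with lead $X'$, and append $j$ copies of their leading bit. The resulting sequence has $|X|\ge K\sqrt T$.

By Fact 2, the learner and $coin$ have the same expected loss on the random part. By Fact 1 and the central limit theorem, the expected regret on the whole sequence is therefore at least
$$E|X'|/2=(1+o(1))\,\sigma\sqrt{T/(2\pi)}.$$
Since $E|X|=O(\sqrt T)$, Corollary 7 gives $E[best_A]\le o(\sqrt T)$. So the random type satisfies
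$$E[D_A]\ge(1-o(1))\,\sigma\sqrt{T/(2\pi)}.\tag{5}$$

**3.** For a count-based learner, appending a common suffix to two sequences of the same type preserves the difference of their losses. Hence $D_A(n',m')\le D_A(n,m)$ whenever $n'\le n$ and $m'\le m$.

Fix $\varepsilon\in(0,1)$, and let $(n',m')$ be the type of $t=\lfloor(1-\varepsilon)\,static/\sigma^2\rfloor$ random bits. We have $qt\le(1-\varepsilon)n$ and $(1-q)t\le(1-\varepsilon)m$. By Chebyshev's inequality, the event that $n'>n$ or $m'>m$ has probability $O(1/t)$. Since $D_A(n',m')\le t$ always holds,
$$E[D_A(n',m')]\le D_A(n,m)+O(1).$$
Apply (5) with length $t$ and $K=0$, and let $\varepsilon\to0$. ∎

### 5.2 Unbalanced sequences

Further from balance, a learner can reduce its spread only by losing more on constant sequences.

**Theorem 10.** Let $A$ be consistent, and let $W$ be nondecreasing with $W(T)/\sqrt T\to\infty$ and $W(T)/T\to0$. For every $\varepsilon>0$ there are arbitrarily long types with $|X|\ge W(T)$ and
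$$D_A(n,m)\ge(\kappa-\varepsilon)\sqrt T-f_A\big((1+\varepsilon)W(T)\big).$$

*Proof.* Choose $c\in(0,\rho)$ with $c\sigma/2>\kappa-\varepsilon$. Take a sequence from Lemma 8 of large length $t$. If it has $|X|\ge W(t)$, the claim follows from (4), used with a sufficiently small parameter in place of $\varepsilon$.

Otherwise, append the leading bit until the first length $T$ at which $|X|\ge W(T)$. Since $W$ is sublinear, $T=(1+o(1))t$. Since $W$ is nondecreasing, $|X|\le W(T)+1$. By Fact 1 the regret is still at least $c\sigma\sqrt t/2$. On the other hand, Lemma 6 with $u=\varepsilon W(T)-2$ gives
$$best_A(n,m)\le f_A\big((1+\varepsilon)W(T)\big)+o(\sqrt T).$$
Subtracting proves the claim. ∎

## 6 Learners with optimal spread

We match Theorem 9(1) and Theorem 10 by keeping the learner's loss between two functions of the type. Where these functions coincide, the order has no effect.

### 6.1 Sandwich Lemma

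For a function $\Phi$ on types, abbreviate $\Phi=\Phi(n,m)$, $\Phi^1=\Phi(n+1,m)$ and $\Phi^0=\Phi(n,m+1)$. We call $\Phi$ a *floor at* $(n,m)$ if
$$\Phi^1\le\Phi+1-q,\qquad\Phi^0\le\Phi+q,\qquad q\Phi^1+(1-q)\Phi^0\le\Phi+\sigma^2 .$$
We call $\Psi$ a *ceiling at* $(n,m)$ if
$$\Psi^1\ge\Psi,\qquad\Psi^0\ge\Psi,\qquad q\Psi^1+(1-q)\Psi^0\ge\Psi+\sigma^2 .$$
A *floor* or a *ceiling* is a function that has the property at every type.

> **Algorithm 1: Prediction between a floor and a ceiling**
>
> **Input:** a floor $\Phi$ and a ceiling $\Psi$. **Initialize:** $n=m=0$ and $L=0$.
>
> In each round:
> 1. Predict one with probability $p=\max\left\{0,\ \frac{\Phi^0-L}{q},\ 1-\frac{\Psi^1-L}{1-q}\right\}$.
> 2. If the bit is one, add $1$ to $n$ and $(1-q)(1-p)$ to $L$. Otherwise add $1$ to $m$ and $qp$ to $L$.

**Lemma 11 (Sandwich Lemma).** Suppose that $\Phi\le\Psi$ everywhere and $\Phi(0,0)\le0\le\Psi(0,0)$. Then Algorithm 1 always has $p\in[0,1]$, and its loss on every sequence of type $(n,m)$ lies in $[\Phi(n,m),\Psi(n,m)]$.

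*Proof.* Assume inductively that $\Phi\le L\le\Psi$. It suffices to show that $p$ lies in each of the intervals
$$[0,1],\qquad\left[\frac{\Phi^0-L}q,\ \frac{\Psi^0-L}q\right],\qquad\left[1-\frac{\Psi^1-L}{1-q},\ 1-\frac{\Phi^1-L}{1-q}\right].$$
Since $p$ is the largest left endpoint, we check that no left endpoint exceeds a right endpoint.

Each interval is nonempty because the floor lies below the ceiling. The comparisons with $0$ and $1$ follow from the first two floor inequalities and the first two ceiling inequalities. After multiplication by $\sigma^2$, the two remaining comparisons read
$$q\Phi^1+(1-q)\Phi^0\le L+\sigma^2\le q\Psi^1+(1-q)\Psi^0 .$$
They follow from the third floor and ceiling inequalities. ∎

### 6.2 Regret and spread bounds

Our ceiling is built from the potential of [3]. The proof is in Appendix C.

**Lemma 12.** There are a ceiling $\Psi_*$ and a constant $c_0>0$ such that
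$$c_0\sqrt T\le\Psi_*-static\le\kappa\sqrt T+O(\log(T+2)).$$

The floor prescribes how much the learner gives away when the lead is large. We call $f$ *admissible* if
$$f(x)=\int\frac{1-e^{-\lambda x}}{\lambda}\,\mu(d\lambda)$$
for a finite measure $\mu$ on $(0,1]$. Such a function is nondecreasing, and it is $o(x)$ by dominated convergence. Nonnegative linear combinations of admissible functions are admissible. For $0<b<1$, a suitable multiple of the measure $\lambda^{-b}d\lambda$ gives $f(x)=x^b+O(1)$.

**Lemma 13.** For every admissible $f$ there is a floor $\Phi\ge static$ with $\Phi(0,0)=0$ that is also a ceiling at every type with $|X|\ge1$. For every fixed $\varepsilon>0$ it satisfies
$$f(|X|)-O(1)\le\Phi-static\le(1+\varepsilon)f(|X|)+o(\sqrt T).$$

The proof is in Appendix D. On each side of $X=0$, the increments of $\Phi$ are the losses of a rule that deliberately predicts the trailing bit with a small probability. A learner that had an easy order can make more of these errors, and one that had a hard order can make fewer, until their losses agree.

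**Theorem 14.** For every admissible $f$ there are a learner $A$ and a constant $C$ such that, for all sequences and types,
$$0\le Regret_A(\Gamma)\le(1+o(1))\max\{\kappa\sqrt T,\ f(|X|)\},$$
$$D_A(n,m)\le\Big(\kappa\sqrt T+C\log(T+2)-f(|X|)\Big)_+ .$$

*Proof.* Take $\Psi_*$ and $\Phi$ from Lemmas 12 and 13. When $|X|<1$, we have $\Phi-static=o(\sqrt T)$ and $\Psi_*-static\ge c_0\sqrt T$. So there is a constant $C_1$ such that $\Psi_*+C_1\ge\Phi$ at all these types.

Let $\Psi=\max\{\Psi_*+C_1,\Phi\}$. At every type, the maximum is attained by a function that is a ceiling there, and $\Psi$ dominates that function at the two next types. Hence $\Psi$ is a ceiling.

Apply Lemma 11. The regret lies between $\Phi-static$ and $\Psi-static$, and the spread is at most $\Psi-\Phi=(\Psi_*+C_1-\Phi)_+$. The bounds of the two lemmas give the result. ∎

With $f=0$, the regret always lies in $[0,(\kappa+o(1))\sqrt T]$. Thus the constant in Theorem 9(1) is optimal.

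### 6.3 Regret of order-free learners

We call $A$ *order-free outside* $W$ if $D_A(n,m)=0$ for all sufficiently long types with $|X|\ge W(T)$.

**Corollary 15.**

1. A learner with sublinear regret that is order-free outside $W$ exists if and only if $W(T)/\sqrt T\to\infty$.
2. Let $\frac12<\alpha<1$. Some learner that is order-free outside $T^\alpha$ has regret $O(T^{1/(2\alpha)})$. Every such learner has worst-case regret $\Omega(T^{1/(2\alpha)})$ for infinitely many $T$. Among these learners, the smallest value of $\limsup_{x\to\infty}f_A(x)/x^{1/(2\alpha)}$ is exactly $\kappa$.
3. For every $\eta>0$, some learner with regret $O(\sqrt T)$ is order-free outside $\eta T$.

*Proof.* **1.** If $W(T)\le K\sqrt T$ for infinitely many $T$, Theorem 9(2) rules out such a learner.

Otherwise choose integers $1\le T_1<T_2<\cdots$ with $W(T)\ge2^{k+1}\sqrt T$ for all $T\ge T_k$. Let $\mu$ put mass $2^{-k}$ at $\lambda_k=2^{-k-1}/\sqrt{T_{k+1}}$. For $T_k\le T\le T_{k+1}$ and $x=2^{k+1}\sqrt T$ we have $\lambda_kx\le1$, and so
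$$f(W(T))\ge f(x)\ge2^{-k}x/2=\sqrt T.$$
Since $\kappa<1$, Theorem 14 gives the required learner.

**2.** Let $b=1/(2\alpha)\in(\frac12,1)$. Use Theorem 14 with $f(x)=\kappa x^b+\sqrt x+O(1)$. Then $f(T^\alpha)=\kappa\sqrt T+T^{\alpha/2}+O(1)$, so the learner is order-free outside $T^\alpha$, and its regret is $O(T^b)$. Constant sequences have $T=O(|X|)$, so $f_A(x)\le(\kappa+o(1))x^b$.

Conversely, let $A$ be order-free outside $T^\alpha$. If $A$ is not consistent, then $\limsup f_A(x)/x^b=\infty$. If it is consistent, Theorem 10 gives $f_A((1+\varepsilon)T^\alpha)\ge(\kappa-\varepsilon)\sqrt T$ infinitely often, for every $\varepsilon>0$. In both cases $\limsup f_A(x)/x^b\ge\kappa$. The regret bound follows, since $f_A(x)$ is the regret on a sequence of length $O(x)$.

**3.** Use Theorem 14 with $f(x)=\sqrt{x/\eta}+O(1)$. ∎

## 7 Spread for other losses

The games of [2] are the only bounded games with binary outcomes in which the order must matter. Describe a game by the compact convex set $\mathcal C\subset\mathbb R^2$ of expected loss vectors of its randomized actions, with one coordinate for each outcome.

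Suppose first that $\mathcal C$ lies on a line. If one action is best on both outcomes, playing it gives zero regret and zero spread. Otherwise, after a translation and a scaling, $\mathcal C$ is the game of Section 2 for some $q$, and Theorem 9 applies. The remaining case is proved in Appendix E.

**Theorem 16.** If $\mathcal C$ does not lie on a line, then some learner that does not know $T$ has regret $O(\sqrt T)$ and zero spread at every type.

## A Proof of the spread bound for Thompson sampling (Theorem 5)

Let $(O_t,Z_t)$ be the type of the first $t$ bits, and define
$$S(\Gamma)=\sum_{t=1}^T(\gamma_t-q)^2P(O_t,Z_t).$$
Put $a=P(i+1,j)$ and $b=P(i,j+1)$. By (1), replacing $01$ by $10$ after a prefix of type $(i,j)$ changes $S$ by
$$(1-q)^2a-q^2b+(2q-1)\big((1-q)a+qb\big)=\sigma^2(a-b).$$
By Fact 3, $L_{TS}-S$ therefore depends only on the type, and $D_{TS}(n,m)=\max S-\min S$. By (2), each run contributes at most $1$ to $S$. Hence $0\le\min S\le2$, and it remains to estimate $\max S$.

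We have $P(i,j)\ge P(i,j-1)$ exactly when $(1-q)i\ge qj$. So $P(i,\cdot)$ is maximized at a type whose lead is in $[-1,1]$, and by symmetry so is $P(\cdot,j)$. At all types with lead in $[-1,1]$, Stirling's formula gives
$$P(i,j)=\frac1{\sqrt{2\pi(1-q)i}}+O(i^{-3/2})\quad(i\ge1),\qquad P(i,j)=\frac1{\sqrt{2\pi qj}}+O(j^{-3/2})\quad(j\ge1).\tag{6}$$

By symmetry assume $s:=static=qm$, and let $n_0=\lfloor s/(1-q)\rfloor\le n$. For any order, we split $S$ into three parts.

1. By (6), the $m$ zeros contribute at most $q\sqrt{2s/\pi}+O(1)$.
2. By (6), the first $n_0$ ones contribute at most $(1-q)\sqrt{2s/\pi}+O(1)$.
3. For $i>n_0$ and $j\le m$ we have $P(i,j)\le P(i,m)$. By (2), the remaining ones contribute at most $1$.

For the matching lower bound, note that the type $(n_0,m)$ has lead in $[-1,0]$. It has an ordering in which every prefix has lead in $[-1,1]$. To find it, work backwards, removing a one when the lead is positive and a zero otherwise. On this ordering followed by $1^{n-n_0}$, the first two bounds are equalities up to $O(1)$, again by (6).

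The formula for $D_{TS}(T)$ follows because $\max_{n+m=T}static=\sigma^2T+O(1)$. ∎

## B Proof of the existence of hard sequences (Lemma 8)

Fix $c'\in(c,\rho)$, let $\delta=M(c')>0$, and define
$$h(s,x)=\sqrt s\left(M\Big(\frac{x}{\sigma\sqrt s}\Big)-\delta\right).$$
By (3), $h_s+\frac{\sigma^2}2h_{xx}=-\delta/(2\sqrt s)$. In the region $|x|\le c'\sigma\sqrt s$, $s\ge1$, we have $h\ge0$, and the derivatives $h_{xxx},h_{sx},h_{ss}$ are $O(1/s)$.

Let $s_0$ be large, and in particular $(c'-c)\sigma\sqrt{s_0}\ge1$. For $s\ge s_0$ and $|x|<c\sigma\sqrt s$, Taylor's formula gives
$$E[h(s+1,x+\xi)]-h(s,x)=-\frac\delta{2\sqrt s}+O(1/s)\le-\frac{\delta}{4\sqrt s}.$$

Let $X_t$ be the lead after $t$ random bits, and let $\tau$ be the first $t$ with $|X_t|\ge c\sigma\sqrt{s_0+t}$. The process $h(s_0+t,X_t)$ is nonnegative up to and including time $\tau$. Summing the last inequality and using monotone convergence,
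$$E\sum_{t<\tau}\frac{\delta}{4\sqrt{s_0+t}}\le h(s_0,0).$$
Hence $E\sqrt\tau<\infty$.

Let $N_t$ be the value of $L_A-coin$ after $\min\{t,\tau\}$ bits. By Fact 2 it is a martingale with increments bounded by $1$. Davis's inequality [11] states that every martingale starting at zero satisfies
$$E\sup_t|N_t|\le C\,E\Big(\sum_t(N_t-N_{t-1})^2\Big)^{1/2}$$
for an absolute constant $C$. Here the right side is at most $C\,E\sqrt\tau$, so $E[N_\tau]=0$ by dominated convergence.

Some stopped sequence thus has $L_A\ge coin$, that is, regret at least $|X|/2$. Its length $T$ satisfies $T\ge|X|\ge c\sigma\sqrt{s_0+T}$. Since $s_0$ can be arbitrarily large, so can $T$. ∎

## C Construction of the ceiling (Lemma 12)

Define
$$g(z)=\begin{cases}\rho e^{-\rho^2/2}M(z)&|z|\le\rho,\\ \rho-|z|&|z|\ge\rho.\end{cases}$$
By (3), $M'(\rho)=-e^{\rho^2/2}/\rho$. So $g$ is even and concave, $g'$ is Lipschitz, and $|g'|\le1$. It follows that
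$$0<g(0)\le g(z)+|z|\le\rho.\tag{7}$$
Also by (3), the function $k=g-zg'$ equals $\rho\exp\big((\min\{z^2,\rho^2\}-\rho^2)/2\big)$, and $g''\ge-k$ for $|z|\ne\rho$.

For $s\ge1$ let $\psi(s,x)=\sigma\sqrt s\,g(z)$, where $z=x/(\sigma\sqrt s)$. Then
$$|\psi_x|\le1,\qquad\psi_s=\frac{\sigma k(z)}{2\sqrt s}>0,\qquad\frac{\sigma^2}2\psi_{xx}\ge-\psi_s\quad(|z|\neq\rho).$$
Consider the rectangle $Q=[s,s+1]\times[x-1,x+1]$. Taylor's formula in $x$, with integral remainder, gives
$$E[\psi(s+1,x+\xi)]-\psi(s+1,x)\ge-\max_Q\psi_s .$$
We also have $\psi(s+1,x)-\psi(s,x)\ge\min_Q\psi_s$. The function $k$ is Lipschitz and is constant outside $[-\rho,\rho]$, so $\psi_s$ varies on $Q$ by at most $C/s$ for some constant $C$. Therefore
$$E[\psi(s+1,x+\xi)]\ge\psi(s,x)-C/s.\tag{8}$$

Now set
$$\Psi_*=coin+\frac12\psi(T+1,X)+\frac C2\sum_{s=1}^T\frac1s .$$
A bit $\gamma$ increases $coin$ by $|\gamma-q|/2$ and decreases $\psi/2$ by at most that amount. This gives the first two ceiling inequalities. The third follows from Fact 2 and (8). Since $coin=static+|X|/2$, the bounds on $\Psi_*-static$ follow from (7). ∎

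## D Construction of the floor (Lemma 13)

**Two mixtures of martingales.** Let $\phi(\lambda)=\ln E[e^{-\lambda\xi}]$. This function is strictly convex, tends to infinity in both directions, and equals $\sigma^2\lambda^2/2+O(|\lambda|^3)$ near zero. For $\lambda>0$ put $r(\lambda)=\max\{\phi(\lambda),\phi(-\lambda)\}$, and define $\lambda_+,\lambda_-\ge\lambda$ by
$$\phi(\lambda_+)=\phi(-\lambda_-)=r(\lambda).$$
Then $\lambda_\pm/\lambda\to1$ as $\lambda\to0$.

Restricting $\mu$ to an interval $(0,\lambda_0]$ lowers $f$ by at most a constant. We may therefore assume that $\mu$ has mass at most $\frac18$, and that $\lambda_\pm\le2\lambda\le\frac12$ and $r(\lambda)\le\lambda^2$ for $\mu$-almost every $\lambda$. Define
$$H_\pm(T,x)=\int\frac{1-e^{\mp\lambda_\pm x-r(\lambda)T}}{\lambda}\,\mu(d\lambda).$$
By the choice of $\lambda_\pm$,
$$E[H_\pm(T+1,x+\xi)]=H_\pm(T,x),\qquad H_+(T,0)=H_-(T,0).\tag{9}$$
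Differentiating, and using $\lambda_\pm/\lambda\le2$ and $e^{\lambda_\pm}\le2$, we get
$$0\le\partial_xH_+\le\tfrac12\quad(x\ge-1),\qquad-\tfrac12\le\partial_xH_-\le0\quad(x\le1).\tag{10}$$

**Each side of $X=0$.** Let
$$\Phi_+=qm+H_+(T,X),\qquad\Phi_-=(1-q)n+H_-(T,X).$$
At a type with $X\ge0$, put $d=H_+(T+1,X+1-q)-H_+(T+1,X-q)$. By (10), $d\in[0,\frac12]$. By (9),
$$\Phi_+^1-\Phi_+=(1-q)d,\qquad\Phi_+^0-\Phi_+=q(1-d).$$
These are the two losses of the prediction $p=1-d$. Hence $\Phi_+$ is both a floor and a ceiling at every type with $X\ge0$. By symmetry, the same holds for $\Phi_-$ when $X\le0$.

**Joining the sides.** Let $\Phi=\Phi_+$ when $X\ge0$ and $\Phi=\Phi_-$ otherwise. We have
$$\Phi_+-\Phi_-=-X+H_+(T,X)-H_-(T,X).$$
By (9) and (10), for fixed $T$ the right side vanishes at $X=0$ and is nonincreasing on $[-1,1]$. So $\Phi\le\Phi_+$ whenever $X\ge-1$, and $\Phi\le\Phi_-$ whenever $X\le1$.

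One bit changes the lead by less than $1$. Thus, at every type, $\Phi$ equals a function that is a floor there and is no larger than that function at the two next types. So $\Phi$ is a floor. If $|X|\ge1$, both next types lie on the same side of zero as the current one, so $\Phi$ is also a ceiling there.

**Size of the floor.** With the sign chosen according to $X$,
$$\Phi-static=\int\frac{1-e^{-\lambda_\pm|X|-r(\lambda)T}}\lambda\,\mu(d\lambda).$$
This vanishes at $(0,0)$ and is at least $f(|X|)\ge0$. Since $1-e^{-a-b}\le(1-e^{-a})+(1-e^{-b})$ for $a,b\ge0$, it is at most
$$\int\frac{1-e^{-\lambda_\pm|X|}}\lambda\,\mu(d\lambda)+\int\frac{1-e^{-\lambda^2T}}\lambda\,\mu(d\lambda).$$
Below some threshold $\lambda_\varepsilon>0$ we have $\lambda_\pm\le(1+\varepsilon)\lambda$, and above it the first integrand is at most $1/\lambda_\varepsilon$. So the first integral is at most $(1+\varepsilon)f(|X|)+O(1)$. The second integrand, divided by $\sqrt T$, is at most $1$ and tends to zero for each $\lambda$. So the second integral is $o(\sqrt T)$. ∎

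## E Proof for other losses (Theorem 16)

The set $\mathcal C$ has nonempty interior. Let $d(c)$ be the distance from $c\in\mathcal C$ to the boundary, which is a concave function of $c$. Let $R^2=\max_{c\in\mathcal C}(1+|c|^2)$. For interior points $c$ and types $a=(n,m)$, define
$$B(c)=\frac{2R^2(1+|c|^2)}{d(c)},\qquad V(a)=\min_c\big(\langle c,a\rangle+B(c)\big).$$
The minimum is attained because $B$ tends to infinity at the boundary. We show that the vector $(V^1-V,\,V^0-V)$ always lies in $\mathcal C$.

Take interior points $c,c'$ with midpoint $\bar c$, and write $d=d(c)$ and $d'=d(c')$. In $\mathbb R^3$ let $u=(1,c)$, $u'=(1,c')$ and $w=d'u-du'$. We have
$$d'(c-c')=(d'c-dc')-(d'-d)c',$$
so the Cauchy–Schwarz inequality gives $d'|c-c'|\le R|w|$. Exchanging the two points gives $d\,|c-c'|\le R|w|$. Since $d(\bar c)\ge(d+d')/2$,
$$B(c)+B(c')-2B(\bar c)\ge2R^2\left(\frac{|u|^2}d+\frac{|u'|^2}{d'}-\frac{|u+u'|^2}{d+d'}\right)=\frac{2R^2|w|^2}{dd'(d+d')}\ge\frac{|c-c'|^2}{d}.$$

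Now let $c$ attain $V(a)$ and let $c'$ attain $V(a+e)$, where $e$ is a coordinate vector. Comparing each minimizer with $\bar c$ and adding the two inequalities,
$$B(c)+B(c')-2B(\bar c)\le\langle\bar c-c',e\rangle\le|c-c'|/2 .$$
Hence $|c-c'|\le d/2$. By the definition of $V$,
$$\langle c',e\rangle\le V(a+e)-V(a)\le\langle c,e\rangle .$$
So each coordinate of $(V^1-V,\,V^0-V)$ is within $d/2$ of the corresponding coordinate of $c$, and this vector lies in $\mathcal C$.

The learner that plays this vector has loss $V(a)-V(0)\le V(a)$ on every sequence of type $a$, so its spread is zero. To bound its regret, let $c^*$ be the best action for $a$ and fix an interior point $c^\circ$. The point $c=(1-T^{-1/2})c^*+T^{-1/2}c^\circ$ has $d(c)\ge T^{-1/2}d(c^\circ)$. Substituting it in the definition of $V$ gives $V(a)\le\langle c^*,a\rangle+O(\sqrt T)$. ∎
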